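\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Message Size of Linear Capacity-Achieving Private Information Retrieval with Private Side Information: A Jump from Constant to Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $K$ messages from $N\geq2$ replicated, non-colluding databases. The user already holds $M\leq K-2$ other messages, and must hide the identity of each from every database that did not supply it. The capacity is known to equal that of classical PIR with $K-M$ messages, so hiding the side information appears to be free. We show that it can have an exponential price in message size (sub-packetization). Let $L^*$ be the smallest message size of a zero-error linear scheme whose expected download meets the capacity, and suppose that $h$ cached messages are hidden from each database. For $h\leq N-1$ we have $L^*=N-1$, which extends a known construction. We prove that $L^*\geq2^{K-M-1}$ as soon as $h\geq N$, and that $L^*=N^{K-M-1}$ once $h$ reaches a threshold depending only on $N$. This threshold is below $N^4$. It equals $2$ for $N=2$, so for two databases $L^*$ is determined for every $K$, $M$ and $h$. If $M>2N$, then $L^*\geq2^{K-M-2}$ for every prefetching strategy. The matching scheme uses exterior products over any field with at least $K$ elements, and replaces the earlier message sizes $N^K$ and $N^{K-M/N}$. It extends to colluding databases and to private computation of linear functions.
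\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user reads one of $K$ messages stored at $N$ databases in such a way that no single database can tell which message was read \cite{Chor}. When the messages are long, the main cost is the download. Sun and Jafar \cite{SJ} showed that the smallest download per desired symbol is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. Its reciprocal is the PIR capacity.

A second cost is the number $L$ of symbols into which a message must be divided, known as the message size or sub-packetization. The scheme of \cite{SJ} has $L=N^K$. Reference \cite{SJlength} lowers this to $N^{K-1}$, which is optimal if the capacity is to be met for every realization of the queries. Reference \cite{ZX} obtains the analogous result for linear schemes with colluding databases. Tian, Sun and Chen \cite{TSC} then showed that the exponential size in \cite{SJlength} comes from fixing the answer lengths. If the lengths may depend on the queries and the \emph{expected} download is counted, then $L=N-1$ suffices.

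In this paper, we ask the same question for a user with private side information. The user holds $M$ messages, and hides their identities along with the identity of the desired message. This model was introduced in \cite{Kadhe}; models in which parts of messages are cached appear in \cite{Tandon,WBUuncoded,WU}. The works closest to ours are \cite{CWJ,WBU,EH}. They reach the same capacity, and they differ in what the databases know and in the message size that they need.

Specifically, Chen, Wang and Jafar \cite{CWJ} treat side information that no database knows. They prove that the optimal download is that of classical PIR with $K-M$ messages, exactly as if the side information were public. Their scheme compresses the answers of a $K$-message scheme with a long MDS code, so it has $L=N^K$ and a field size exponential in $K$. Wei, Banawan and Ulukus \cite{WBU} let the user prefetch the side information from the databases themselves, each of which then knows the part that it supplied. They show that the capacity does not change, and that uniform prefetching allows $L=N^{K-M/N}$. Erhili and Heidarzadeh \cite{EH} achieve the capacity in the model of \cite{CWJ} with $L=N-1$, provided that $M\leq N-1$. Schemes that use only XOR operations are studied in \cite{KH}.

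These results leave three questions. Can variable-length answers remove the exponential message size for every $M$, as they do in classical PIR? If not, must the message size grow with $K$, or only with the number $K-M$ of uncached messages? And how much can a good prefetching strategy save?

We address these questions for zero-error linear schemes that meet the capacity exactly. The deciding quantity is the number of cached messages hidden from a database. If at most $N-1$ are hidden from each database, the optimal message size is $N-1$. If at least $N$ are hidden from each, it is exponential in $K-M$, over every field and with arbitrary variable-length answers. In particular, the condition in \cite{EH} cannot be relaxed. Once the number hidden from each database reaches a threshold that does not depend on $K$, the optimal message size is exactly $N^{K-M-1}$. For $N\geq3$ there is a bounded range below this threshold in which we determine the message size only up to the base of the exponential.

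The converse starts from the equality conditions of the bound in \cite{SJ}, as the message size bounds in \cite{TSC,DPKK} do. They show that a certain quantity, initially $L$, is split among the databases each time one more message is taken into account. The new step is a second moment inequality. It uses the fact that the length of an answer cannot depend on which messages are cached, and it forces some splits to have many nonzero parts. Following the smallest part through $K-M-1$ splits gives the bound.

The scheme keeps the pattern of sums used in \cite{SJlength,ZX}, but writes it with exterior products, so that it makes no reference to a particular set of $K-M$ messages. Passing to MDS combinations of the messages and then privately computing a linear function of them is an idea used in \cite{Kazemi}. Signed sums closely related to exterior products occur in the private computation scheme of \cite{SJPC}, and exterior algebra has been used for storage codes in \cite{DLW}.

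\section{System Model}

Each of $N\geq2$ databases stores $K$ independent messages $W_1,\dots,W_K$, each uniform on $\F_q^L$. Entropies are in $q$-ary units. We write $[K]=\{1,\dots,K\}$ and $W_S=(W_k)_{k\in S}$, and abbreviate $S\cup\{k\}$ to $S\cup k$.

A \emph{prefetching strategy} is a vector $(m_0,m_1,\dots,m_N)$ of nonnegative integers with sum $M$. In the prefetching phase, the user obtains $m_n$ messages from database $n$ and $m_0$ messages from an outside source. The outcome is any tuple $\HH=(\HH_0,\dots,\HH_N)$ of disjoint subsets of $[K]$ with $|\HH_n|=m_n$. Database $n$ knows only $\HH_n$. The model of \cite{CWJ} has $m_0=M$, and that of \cite{WBU} has $m_0=0$. Let $\UU=\UU(\HH)$ be the set of uncached indices, and put
\begin{align}
U=K-M,\qquad h_n=M-m_n,\qquad h_{\min}=\min_{n\in[N]}h_n,\qquad h_{\max}=\max_{n\in[N]}h_n.
\end{align}
Thus $h_n$ cached messages are hidden from database $n$. We assume throughout that $U\geq2$.

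In the retrieval phase, the user wants $W_\theta$ for some $\theta\in\UU$. It draws a tuple of queries $(Q_1,\dots,Q_N)$ from a finite set, independently of the messages, with a distribution that depends on $(\theta,\HH)$. A query $Q$ specifies a length $d(Q)\geq0$ and an answer $A_Q\in\F_q^{d(Q)}$, which is a function of the messages. We impose two constraints.
\begin{itemize}
\item \emph{Privacy:} the distribution of $Q_n$ depends on $(\theta,\HH)$ only through $\HH_n$.
\item \emph{Reliability:} the user recovers $W_\theta$ without error from $\theta$, $\HH$, the queries, the answers and the cached messages.
\end{itemize}
The download cost is $D=\sum_n\E[d(Q_n)]$. Following \cite{CWJ,WBU}, a scheme is \emph{capacity-achieving} if, for every $\HH$,
\begin{align}\label{capacity}
\frac DL=1+\frac1N+\cdots+\frac1{N^{U-1}}.
\end{align}
A scheme is \emph{linear} if every $A_Q$ is an $\F_q$-linear function of the messages. For given $N$, $K$ and prefetching strategy, $L^*$ denotes the smallest $L$ for which a linear capacity-achieving scheme exists over some finite field.

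\section{Main Results}

Define
\begin{align}
\eta(N)=N\left(N^3-5N^2+7N-1\right),
\end{align}
so that $\eta(2)=2$, $\eta(3)=6$, and $\eta(N)<N^4$.

\begin{theorem}\label{thm1}
The smallest message size of a zero-error linear capacity-achieving scheme satisfies the following.
\begin{enumerate}
\item[(a)] If $h_{\max}\leq N-1$, then $L^*=N-1$.
\item[(b)] If $h_{\min}\geq\eta(N)$, then $L^*=N^{K-M-1}$.
\item[(c)] If $h_{\min}\geq N$, then $\min\{N^{K-M-1},(N-1)2^{K-M-1}\}\leq L^*\leq N^{K-M-1}$.
\item[(d)] If $h_{\max}\geq2N-1$, then $2^{K-M-2}\leq L^*\leq N^{K-M-1}$. This applies to every prefetching strategy when $M>2N$.
\end{enumerate}
\end{theorem}

The upper bounds in (b)--(d) are the case $T=1$ of the next theorem, which allows any $T$ databases to collude.

\begin{theorem}\label{thm2}
Let $1\leq T<N$ and $g=\gcd(N,T)$. Let $q\geq K$, and also $q\geq N$ if $T>1$. There is a zero-error linear scheme over $\F_q$ with fixed answer lengths and
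\begin{align}\label{Tscheme}
L=\frac{N^{U-1}}{g^{U-2}},\qquad \frac DL=1+\frac TN+\cdots+\left(\frac TN\right)^{U-1},
\end{align}
in which the joint distribution of the queries to any $T$ databases does not depend on $(\theta,\HH)$.
\end{theorem}

The same construction applies to private computation \cite{SJPC,MM}. There, the databases store $U$ independent uniform datasets $Y_1,\dots,Y_U\in\F_q^L$. The user has no side information, and wants $\sum_uc_uY_u$ for an arbitrary nonzero $c\in\F_q^U$ that must stay private.

\begin{corollary}\label{cor1}
Let $1\leq T<N$, and let $q\geq N$ if $T>1$. Private computation against $T$ colluding databases is possible with the parameters \eqref{Tscheme}, and this download is optimal. If $T=1$ and $q\geq U+\eta(N)$, then no zero-error linear scheme attains this expected download with $L<N^{U-1}$.
\end{corollary}

We prove the lower bounds of Theorem~\ref{thm1} in Section~\ref{converse}, and the remaining claims in Section~\ref{achievability}.

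\begin{remark}
With public side information, the user can run the scheme of \cite{TSC} on the uncached messages, with $L=N-1$. With private side information from an outside source, this message size is possible exactly when $M\leq N-1$. With uniform prefetching, $m_n=M/N$, it is possible exactly when $M\leq N$. For two databases, both models are settled completely:
\begin{align}
L^*=\begin{cases}1,& h_1=h_2\leq1,\\ 2^{K-M-1},& h_1=h_2\geq2.\end{cases}
\end{align}
In the range of part (b), the partial knowledge of the databases saves nothing in message size.
\end{remark}

\begin{remark}
Suppose that \eqref{capacity} must hold for every realization of the queries. Then $D$ is an integer, so $N^{U-1}$ divides $L$, as in \cite{SJlength}. Under this convention, Theorem~\ref{thm2} with $T=1$ is optimal among all schemes, linear or not, for every prefetching strategy. For $T>1$, the download in \eqref{Tscheme} is the optimum found in \cite{CWJ}, and the message size is the optimum found in \cite{ZX} for fixed-length linear schemes with $U$ messages and no side information.
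\end{remark}

\begin{remark}
For fixed $K-M$, our message size does not grow with $K$, whereas those of \cite{CWJ,WBU} grow exponentially. For $T=1$, a binary extension field gives messages of $N^{U-1}\lceil\log_2K\rceil$ bits. Similarly, the message size in Corollary~\ref{cor1} does not depend on the number of candidate functions, while that of \cite{SJPC} is exponential in this number.
\end{remark}

\begin{remark}
The lower bounds concern schemes that obtain the full benefit of the side information. A user who ignores it can take $L=N-1$ by \cite{TSC}, and its normalized download then exceeds \eqref{capacity} by less than $N^{1-U}/(N-1)$.
\end{remark}

\section{Converse Proof}\label{converse}

Fix a capacity-achieving scheme. Linearity is used only in the last step. For a fixed query $Q$ and a set $S\subseteq[K]$, define
\begin{align}
r_Q(S)=H\left(A_Q\mid W_{[K]\setminus S}\right),\qquad \ell_Q(S)=L-(N-1)\,r_Q(S).
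\end{align}
We call $\ell_Q(S)$ the \emph{residual} of $Q$ on $S$. It is nonincreasing in $S$, and $\ell_Q(\emptyset)=L$.

A tuple of queries is \emph{possible} for $(\theta,\HH)$ if it has positive probability. A single query is possible for $\HH$ if some database receives it with positive probability. By privacy, such a query belongs to a possible tuple for $(\theta,\HH)$ for \emph{every} $\theta\in\UU$.

The first lemma records the equality conditions of the capacity bound. Conditions of this kind for classical PIR appear in \cite{TSC}.

\begin{lemma}[Splitting lemma]\label{lem1}
Let $(Q_1,\dots,Q_N)$ be possible for $(\theta,\HH)$, and let $R\subseteq\UU\setminus\{\theta\}$. Then
\begin{align}
&\ell_{Q_1}(R)=\cdots=\ell_{Q_N}(R)=:\ell(R)\geq0,\label{common}\\
&\sum_{n=1}^N\ell_{Q_n}(R\cup\theta)=\ell(R),\label{split}\\
&\ell_{Q_n}(\UU)=L-(N-1)\,d(Q_n),\qquad n\in[N].\label{length}
\end{align}
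\end{lemma}

\begin{Proof}
Let $r(S)$ be the joint entropy of the $N$ answers given $W_{[K]\setminus S}$. The complement of $R\cup\theta$ contains all cached indices, so reliability gives $r(R\cup\theta)=L+r(R)$. Hence, for every possible tuple,
\begin{align}\label{step}
\sum_nr_{Q_n}(R\cup\theta)\geq r(R\cup\theta)=L+r(R)\geq L+\frac1N\sum_nr_{Q_n}(R).
\end{align}
For fixed $\HH$, privacy implies that $\rho(S)=\sum_n\E[r_{Q_n}(S)]$ does not depend on the demand. Averaging \eqref{step} gives $\rho(R\cup\theta)\geq L+\rho(R)/N$.

Apply this inequality along a chain from $\emptyset$ to $\UU$ that adds one index at a time and passes through $R$ and $R\cup\theta$. We obtain
\begin{align}
D\geq\rho(\UU)\geq L\left(1+\frac1N+\cdots+\frac1{N^{U-1}}\right).
\end{align}
By \eqref{capacity}, every inequality used is tight in expectation, and therefore for every possible tuple. Thus $d(Q_n)=r_{Q_n}(\UU)$, which is \eqref{length}. Also $r_{Q_n}(R)=r(R)$ for all $n$, and $\sum_nr_{Q_n}(R\cup\theta)=L+r(R)$. These give the equalities in \eqref{common} and \eqref{split}. Finally,
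\begin{align}\label{info}
\ell(R)=\sum_n\left[r_{Q_n}(R\cup\theta)-r_{Q_n}(R)\right]\geq0.
\end{align}
\end{Proof}

We use two consequences. Let $Q$ be possible for $\HH$, and let $R_0\subseteq R\subseteq\UU$.
\begin{enumerate}
\item[(Z)] If $\ell_Q(R_0)=0$, then $\ell_Q(R)=0$.
\item[(P)] If $\ell_Q(R_0)=\lambda>0$, then some query $Q'$ that is possible for $\HH$ has $\ell_{Q'}(R_0)=\lambda$ and $\ell_{Q'}(R)>0$.
\end{enumerate}
For both, add the indices $\theta\in R\setminus R_0$ one at a time, each time placing the current query in a possible tuple for $\theta$. For (Z), the terms in \eqref{split} are at most $0$ and sum to $0$, so they all vanish. For (P), pass to a query whose term in \eqref{split} is positive. Its residual on $R_0$ is still $\lambda$ by \eqref{common}.

Call a pair $(R_0,\lambda)$ \emph{attained} if $\lambda>0$ and $\ell_Q(R_0)=\lambda$ for a query $Q$ that is possible for some $\HH$ with $R_0\subseteq\UU(\HH)$. Call it \emph{$a$-sparse} if, for all $(\theta,\HH)$ with $R_0\subseteq\UU(\HH)\setminus\{\theta\}$, every possible tuple with $\ell(R_0)=\lambda$ has at most $a$ nonzero residuals $\ell_{Q_n}(R_0\cup\theta)$.

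The next two lemmas rule out sparse pairs. They are where the privacy of the side information enters. The key fact is that the right side of \eqref{length} depends on the query alone, although the same query is used with many different sets $\UU$.

\begin{lemma}[Second moment lemma]\label{lem2}
Let $1\leq a\leq N-1$. If $(R_0,\lambda)$ is attained and $a$-sparse, and $|R_0|\leq U-2$, then
\begin{align}\label{threshold}
(h_{\min}+1)(N-a)\leq N\left(N(a^2-3a+3)-1\right).
\end{align}
\end{lemma}

\begin{Proof}
Write $h=h_{\min}$. Take an outcome of the prefetching phase for which the pair is attained, and a set $R\supseteq R_0$ of $U-2$ indices that are uncached in that outcome. With $R$ fixed, consider the following experiment.

Partition the $M+2$ indices outside $R$ uniformly at random into $\HH_0,\dots,\HH_N,\{i\},\{j\}$, so that $\UU=R\cup\{i,j\}$. Generate the queries for the demand $j$. Choose $n\in[N]$ uniformly, and let $Q=Q_n$. Let $\omega$ be the indicator of $\ell_Q(R_0)=\lambda$, and define
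\begin{align}
\mu_0=\E\left[\omega\,\ell_Q(R)^2\right],\qquad
\mu_1=N^2\,\E\left[\omega\,\ell_Q(R\cup i)^2\right],\qquad
\mu_2=N^4\,\E\left[\omega\,\ell_Q(\UU)^2\right].
\end{align}
By (P), $\mu_0>0$. Let $J=[K]\setminus(R\cup\HH_n)$, a set of $h_n+2$ indices. By privacy, given $(n,\HH_n,Q)$, the pair $(i,j)$ is uniform over the ordered pairs of distinct elements of $J$. In particular, $i$ and $j$ may be interchanged in the expectation of any function of $(Q,i,j)$.

\emph{Step 1: an inequality from privacy.} Define the following functions of $Q$:
\begin{align}
x_k=N\ell_Q(R\cup k)-\ell_Q(R),\qquad z=N^2\left(L-(N-1)d(Q)\right)-\ell_Q(R).
\end{align}
By \eqref{length}, $z=N^2\ell_Q(\UU)-\ell_Q(R)$. Fix the partition and the tuple, and let only $n$ vary. By \eqref{common}, the quantities $\omega$, $\ell_Q(R)$ and $x_i$ do not depend on $n$. By \eqref{split} applied to $R$, the average of $x_j$ is $0$. By \eqref{split} applied to $R\cup i$, the average of $z$ is $x_i$. Therefore,
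\begin{align}\label{orth}
\E[\omega x_ix_j]=0,\qquad \E[\omega zx_i]=\E[\omega x_i^2],
\end{align}
and $\E[\omega z\ell_Q(R)]=\E[\omega x_i\ell_Q(R)]=\E[\omega x_j\ell_Q(R)]=0$. The last identities give
\begin{align}\label{variances}
\E[\omega x_i^2]=\mu_1-\mu_0,\qquad \E[\omega z^2]=\mu_2-\mu_0.
\end{align}
Given $(n,\HH_n,Q)$, let $J'$ be a uniformly random subset of $J$ of size $h+2$. Then
\begin{align}
0&\leq\E\Big[\omega\Big(z-\sum_{k\in J'}x_k\Big)^2\Big]\notag\\
&=\E[\omega z^2]-2(h+2)\E[\omega zx_i]+(h+2)\E[\omega x_i^2]+(h+2)(h+1)\E[\omega x_ix_j]\notag\\
&=(\mu_2-\mu_0)-(h+2)(\mu_1-\mu_0),
\end{align}
where the last line uses \eqref{orth} and \eqref{variances}. Equivalently,
\begin{align}\label{bessel}
\mu_2-\mu_1\geq(h+1)(\mu_1-\mu_0).
\end{align}

\emph{Step 2: two inequalities from sparsity.} Fix a partition and a tuple with $\omega=1$. By sparsity and (Z), there is a set of $a$ databases outside which both $\ell_{Q_n}(R\c up j)$ and $\ell_{Q_n}(\UU)$ vanish.

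The numbers $\ell_{Q_n}(R\cup j)$ sum to $\ell(R)$. By the Cauchy--Schwarz inequality, their squares sum to at least $\ell(R)^2/a$. Averaging, and interchanging $i$ and $j$, gives
\begin{align}\label{lower}
\mu_1\geq\frac Na\,\mu_0>0.
\end{align}
Next let $y=\ell(R\cup i)\geq0$. The $a$ remaining numbers $\ell_{Q_n}(\UU)$ may be negative, but each is at most $y$ and their sum is $y$. These constraints define a simplex whose vertices are the permutations of $(y,\dots,y,-(a-2)y)$. The sum of squares is convex, so it is at most its value $(a^2-3a+3)y^2$ at a vertex. Averaging gives
\begin{align}\label{upper}
\mu_2\leq N(a^2-3a+3)\,\mu_1.
\end{align}
Substituting \eqref{lower} and \eqref{upper} into \eqref{bessel} and dividing by $\mu_1$ yields \eqref{threshold}.
\end{Proof}

Lemma~\ref{lem2} needs many messages to be hidden from every database. For $a=1$, one such database is enough.

\begin{lemma}[Single database lemma]\label{lem3}
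If $(R_0,\lambda)$ is attained and $1$-sparse, and $|R_0|\leq U-3$, then $h_{\max}\leq2N-2$.
\end{lemma}

\begin{Proof}
Take $\HH$ for which the pair is attained, and $R$ with $R_0\subseteq R\subseteq\UU(\HH)$ and $|R|=U-3$. Fix a database $n$, and let $Q$ be its random query given $\HH_n$. Let $\mathcal E$ be the event that $\ell_Q(R_0)=\lambda$ and $\ell_Q(R)>0$. By (P) and \eqref{common}, $\mathcal E$ has positive probability.

Let $J=[K]\setminus(R\cup\HH_n)$, so that $|J|=h_n+3$. Say that $k\in J$ is \emph{live} for a query if the residual of that query on $R\cup k$ is nonzero. Let $G\subseteq J$ be the set of indices live for $Q$. For any distinct $i,j,k\in J$, some outcome of the prefetching phase has the same $\HH_n$ and has $\UU=R\cup\{i,j,k\}$. By privacy, $Q$ has the same distribution in all these outcomes.

Consider a possible tuple for the demand $k$ in such an outcome, and suppose that $\mathcal E$ holds. Exactly one database has a nonzero residual on $R_0\cup k$. By (Z) and \eqref{split}, for every $S$ with $R\subseteq S\subseteq\UU\setminus\{k\}$, this database has residual $\ell(S)$ on $S\cup k$, and the others have residual $0$. In particular, it is the only database for which $k$ is live. The same holds for the demands $i$ and $j$.

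It follows that, on $\mathcal E$, the residual $\ell_Q(R\cup\{i,j,k\})$ equals $\ell_Q(R)>0$ if $i,j,k\in G$, and equals $0$ otherwise. By \eqref{length}, it does not depend on the triple. Hence $G=J$ or $|G|\leq2$, and in both cases
\begin{align}\label{gap}
|G|\,(|J|-|G|)\leq2\,(|J|-|G|).
\end{align}

By \eqref{common} for the demand $k$, the residuals on the subsets of $R\cup\{i,j\}$ have the same joint distribution at all databases. By privacy, this is also true under the demand $j$. Under that demand, the databases agree on $\mathcal E$ and on whether $i$ is live, and on $\mathcal E$ the index $j$ is live for exactly one of them. Therefore, for all distinct $i,j\in J$,
\begin{align}
\Pr(j\in G\mid\mathcal E)=\frac1N,\qquad \Pr(i,j\in G\mid\mathcal E)=\frac1{N^2}.
\end{align}
Taking the conditional expectation of \eqref{gap} gives
\begin{align}
|J|\,(|J|-1)\,\frac{N-1}{N^2}\leq2\,|J|\,\frac{N-1}N,
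\end{align}
that is, $h_n+2\leq2N$. The database $n$ was arbitrary.
\end{Proof}

For $0\leq t\leq U-1$, let $\lambda_t$ be the smallest $\lambda$ among the attained pairs $(R_0,\lambda)$ with $|R_0|=t$. It exists by (P), and $\lambda_0=L$.

\begin{lemma}[Induction lemma]\label{lem4}
Let $t\leq U-2$. If no attained pair with $|R_0|=t$ is $a$-sparse, then $\lambda_{t+1}\leq\lambda_t/(a+1)$.
\end{lemma}

\begin{Proof}
Take an attained pair $(R_0,\lambda_t)$ with $|R_0|=t$. In some possible tuple, \eqref{split} writes $\lambda_t$ as a sum with at least $a+1$ nonzero terms. These terms are residuals on a proper subset of $\UU$, so they are nonnegative by \eqref{common} for a demand outside that subset. The smallest positive term is at most $\lambda_t/(a+1)$.
\end{Proof}

We can now prove the lower bounds of Theorem~\ref{thm1}. In a linear scheme every $r_Q(S)$ is a rank. Every residual is therefore an integer congruent to $L$ modulo $N-1$, and $\lambda_t\geq1$.

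Suppose first that $N-1$ does not divide $L$. Then no residual vanishes, so Lemma~\ref{lem4} applies with $a=N-1$ for $t=0,\dots,U-2$. This gives $L\geq N^{U-1}$, which implies all four lower bounds.

Suppose now that $N-1$ divides $L$. Then $\lambda_t\geq N-1$ for all $t$, and we treat the four parts in turn.
\begin{enumerate}
\item[(a)] We have $L=\lambda_0\geq N-1$.
\item[(b)] For $a=N-1$, inequality \eqref{threshold} reads $h_{\min}+1\leq\eta(N)$, which is false. Lemmas~\ref{lem2} and~\ref{lem4} give $L\geq N^{U-1}\lambda_{U-1}\geq N^{U-1}$.
\item[(c)] For $a=1$, inequality \eqref{threshold} reads $h_{\min}+1\leq N$, which is false. The same lemmas give $L\geq2^{U-1}\lambda_{U-1}\geq(N-1)2^{U-1}$.
\item[(d)] Lemmas~\ref{lem3} and~\ref{lem4} for $t\leq U-3$ give $L\geq2^{U-2}\lambda_{U-2}\geq2^{U-2}$. If $M\geq2N+1$, then $h_{\max}\geq\lceil M(N-1)/N\rceil\geq2N-1$ for every strategy.
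\end{enumerate}

\begin{remark}
Lemmas~\ref{lem1}--\ref{lem4} also hold for nonlinear schemes. Suppose that $h_{\min}\geq\eta(N)$, and apply \eqref{info} to a pair that attains $\lambda_{U-1}$. It shows that every zero-error capacity-achieving scheme has, for some $(\theta,\HH)$, a possible query $Q$ with
\begin{align}
0<I\left(W_\theta;A_Q\mid W_{[K]\setminus\UU}\right)\leq L/N^{U-1}.
\end{align}
Linearity serves only to ensure that such a piece of a message is at least one symbol.
\end{remark}

\section{Achievability Proof}\label{achievability}

We give two schemes. The first proves Theorem~\ref{thm2} and Corollary~\ref{cor1}. The second has $L=N-1$ and completes Theorem~\ref{thm1}(a).

\subsection{Motivating Examples}

\subsubsection{$N=2$ Databases, $K$ Messages, and $M=K-2$ Cached Messages}

Let $L=2$, and fix distinct public elements $\alpha_1,\dots,\alpha_K\in\F_q$. Let $\UU=\{\theta,i\}$. The user draws a uniformly random basis $(x,y)$ of the linear functionals on $\F_q^2$. It sends $x$ to database~1, and sends $u=\alpha_\theta x+\alpha_iy$ and $u'=x+y$ to database~2. The answers are shown in Table~\ref{table1}.

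\begin{table}[h]
\centering
\caption{Answers for $N=2$ and $K-M=2$.}\label{table1}
\begin{tabular}{|c|c|}
\hline
DB1 & DB2\\\hline
$\sum_kx(W_k)$ & $\sum_k\left(u(W_k)-\alpha_ku'(W_k)\right)$\\
$\sum_k\alpha_kx(W_k)$ & \\\hline
\end{tabular}
\end{table}

After the cached messages are removed, database~1 provides $x(W_\theta)$ and $x(W_i)$, and database~2 provides $(\alpha_i-\alpha_\theta)(y(W_\theta)-x(W_i))$. The user recovers both symbols of $W_\theta$ from three downloaded symbols. Whatever $(\theta,i)$ is, $x$ is a uniform nonzero functional and $(u,u')$ is a uniform basis, so the scheme is private. Its message size is $2$, compared with $2^K$ in \cite{CWJ}.

\subsubsection{$N=2$ Databases, $K=4$ Messages, and $M=2$ Cached Messages}

Let $L=1$, $\HH_1=\{3\}$ and $\HH_2=\{4\}$. To retrieve $W_1$, the user picks a row of Table~\ref{table2} uniformly at random. The other cases are obtained by relabeling.

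\begin{table}[h]
\centering
\caption{Answers for $N=2$, $K=4$ and $m_1=m_2=1$.}\label{table2}
\begin{tabular}{|c|c|}
\hline
DB1 & DB2\\\hline
nothing & $W_1+W_3$\\
$W_1+W_4$ & nothing\\
$W_2+W_4$ & $W_1+W_2$\\
$W_1+W_2$ & $W_2+W_3$\\\hline
\end{tabular}
\end{table}

Each database sums a uniformly random subset of even size of the three messages that it did not supply. The expected download is $3/2$. Reference \cite{WBU} uses $L=8$ for these parameters.

\subsection{General Achievable Scheme}\label{general}

Let $V=\F_q^U$. Fix public vectors $v_k=(1,\alpha_k,\dots,\alpha_k^{U-1})$ with distinct $\alpha_k$, so that any $U$ of them form a basis. Let $\Lambda^s(V)$ be the $s$th exterior power of $V$, which has dimension $\binom Us$. We use the rules $v\wedge v=0$ and $v\wedge w=-w\wedge v$. We also use the fact that if $V=V'\oplus\langle v\rangle$, then every element of $\Lambda^s(V)$ can be written uniquely as
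\begin{align}\label{decomposition}
\xi+v\wedge\xi',\qquad \xi\in\Lambda^s(V'),\quad\xi'\in\Lambda^{s-1}(V'),
\end{align}
with the convention $\Lambda^{-1}(V')=0$.

Answers consist of \emph{blocks}, each having a level $s\in[U]$. The query for a block $b$ of level $s$ is a linear map $P_b:\F_q^L\to\Lambda^{s-1}(V)$, and the answer is
\begin{align}\label{answer}
A_b=\sum_{k=1}^Kv_k\wedge P_b(W_k)\in\Lambda^s(V).
\end{align}
The scheme has five steps. The first two are public and do not depend on $(\theta,\HH)$.

\begin{enumerate}
\item \emph{Numbers of blocks:} Define the integers
\begin{align}
\beta_s=\frac{T^{U-s}(N-T)^{s-1}}{g^{U-2}}\quad(s\leq U),\qquad \gamma_s=\frac{\beta_s}T\quad(s\leq U-1),
\end{align}
so that $\beta_s+\beta_{s+1}=N\gamma_s$. Database $n$ gets $a_{n,s}$ blocks of level $s$, where
\begin{align}\label{counts}
\sum_na_{n,s}=\beta_s\quad(s\leq U),\qquad a_{n,s}+a_{n,s+1}=\gamma_s\quad(s\leq U-1).
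\end{align}
To find such numbers, note that $\gamma_1,\dots,\gamma_{U-1}$ is a geometric sequence. At an end where it is smallest, set $a_{n,s}=\gamma_s$ for $n\leq T$ and $a_{n,s}=0$ for $n>T$. Define the other values by the second equation in \eqref{counts}. The first equation then follows by induction. Since $\gamma_s$ does not decrease as we move away from the chosen end, induction also gives $0\leq a_{n,s}\leq\gamma_s$ for $s\leq U-1$, and hence $a_{n,U}\geq0$.

\item \emph{Linking consecutive levels:} For each $s\leq U-1$, take an array with $\gamma_s$ rows and $N$ columns. Mark $a_{n,s}$ cells in column $n$, running through the rows cyclically and starting where the previous column stopped. There are $T\gamma_s$ marks, so each row has exactly $T$. Assign the marked cells of column $n$ to the level-$s$ blocks of database $n$, one cell per block. Assign its unmarked cells to the level-$(s+1)$ blocks of that database in the same way.

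\item \emph{Initialization:} Let $V'$ be the span of $\{v_k:k\in\UU\setminus\{\theta\}\}$, so that $V=V'\oplus\langle v_\theta\rangle$. Write $s(b)$ for the level of $b$. The user draws a uniformly random isomorphism
\begin{align}
X=(X_b)_b:\F_q^L\longrightarrow\bigoplus_b\Lambda^{s(b)-1}(V').
\end{align}
The dimensions agree, since $\sum_s\beta_s\binom{U-1}{s-1}=N^{U-1}/g^{U-2}=L$.

\item \emph{MDS encoding:} Place each map $X_b$ with $s(b)\leq U-1$ in the marked cell assigned to $b$. Complete every row to a codeword of a fixed $[N,T]$ MDS code, whose symbols are now linear maps. For $T=1$ this is the repetition code. For $s(b)\geq2$, let $X'_b$ be the entry in the unmarked cell assigned to $b$. For $s(b)=1$, let $X'_b=0$.

\item \emph{Queries:} For each block $b$, the user sends $P_b=X_b+v_\theta\wedge X'_b$ to the database of that block.
\end{enumerate}

\emph{Reliability.} Define
\begin{align}
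I_b=\sum_{k\in\UU\setminus\{\theta\}}v_k\wedge X_b(W_k),\qquad
I'_b=\sum_{k\in\UU\setminus\{\theta\}}v_k\wedge X'_b(W_k).
\end{align}
These lie in exterior powers of $V'$. After subtracting the cached terms from \eqref{answer}, the user has
\begin{align}\label{decode}
I_b+v_\theta\wedge\left(X_b(W_\theta)-I'_b\right).
\end{align}
By \eqref{decomposition}, it learns both $I_b$ and $X_b(W_\theta)-I'_b$ for every $b$. Each $X'_b$ is a known linear combination of maps $X_{b'}$ of the previous level, so $I'_b$ is the same combination of the known values $I_{b'}$. The user thus obtains $X(W_\theta)$, and inverts $X$.

\emph{Privacy.} Fix $T$ databases, and let $B$ be the set of their blocks. Their joint query is the linear map
\begin{align}\label{view}
(P_b)_{b\in B}:\F_q^L\longrightarrow\bigoplus_{b\in B}\Lambda^{s(b)-1}(V).
\end{align}
Under \eqref{decomposition}, its components are $T$ entries from each row of each array, together with some of the maps $X_b$ of level $U$. By the MDS property, the $T$ entries from a row are an invertible transformation of the $T$ marked entries of that row. Since $X$ is an isomorphism, \eqref{view} is surjective.

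The distribution of \eqref{view} is unchanged by composition with any invertible map of $\F_q^L$, because this is true of $X$. Such compositions act transitively on the surjections onto a given space. Hence \eqref{view} is a uniformly random surjection onto a space that does not depend on $(\theta,\HH)$.

\subsection{Normalized Download Cost}

A block of level $s$ contains $\binom Us$ symbols. Therefore,
\begin{align}
\frac DL=\frac{g^{U-2}}{N^{U-1}}\sum_{s=1}^U\beta_s\binom Us
=\frac{N^U-T^U}{(N-T)N^{U-1}}
=1+\frac TN+\cdots+\left(\frac TN\right)^{U-1}.
\end{align}
This proves Theorem~\ref{thm2}.

\subsection{Application to Private Computation}

We prove Corollary~\ref{cor1}. Let $e_1,\dots,e_U$ be the standard basis of $V$, and replace \eqref{answer} by $A_b=\sum_ue_u\wedge P_b(Y_u)$. Regard $c$ as a functional on $V$. Take $V'=\ker c$, and let $v_\theta$ be any vector with $c(v_\theta)=1$. Then
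\begin{align}
\sum_ue_u\otimes Y_u=v_\theta\otimes\sum_uc_uY_u+\sum_u(e_u-c_uv_\theta)\otimes Y_u,
\end{align}
and each $e_u-c_uv_\theta$ lies in $V'$. The answers therefore have the form \eqref{decode}, with $\sum_uc_uY_u$ in place of $W_\theta$. Reliability, privacy and the download cost follow as before. The demands $c=e_u$ form a PIR problem with $U$ messages and $T$ colluding databases. Its normalized download is at least $\sum_{i=0}^{U-1}(T/N)^i$ by \cite{SJT}, so the download is optimal.

For the bound on $L$, take a zero-error linear private computation scheme with $T=1$ and this expected download. Put $K=q$ and $m_0=M=q-U$. Apply the scheme to the datasets $Y_u=\sum_k\alpha_k^{u-1}W_k$, choosing $c$ with $c(v_\theta)=1$ and $c(v_k)=0$ for $k\in\UU\setminus\{\theta\}$. The user obtains $W_\theta$ plus a combination of cached messages. This is a linear capacity-achieving scheme with $h_{\min}=q-U\geq\eta(N)$, so Theorem~\ref{thm1}(b) gives $L\geq N^{U-1}$.

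\subsection{Achievable Scheme for $h_{\max}\leq N-1$}

For $m_0=M$, the existence of this scheme is due to \cite{EH}. We give a short proof for all prefetching strategies. It runs a scheme of the type in \cite{TSC} on the uncached messages, and pads each query with cached messages.

\begin{lemma}[Padding lemma]\label{lem5}
For $0\leq h\leq N-1$, there is a distribution $\pi_h$ on $\mathbb Z_N^{U+h}$ that is uniform on every set of $U$ coordinates and gives probability zero to all vectors of Hamming weight $1,\dots,h$.
\end{lemma}

\begin{Proof}
Define $f_w$ by
\begin{align}
F(x)=\sum_{w\geq0}f_wx^w=1+\frac{(N-1)x^{h+1}}{(1+x)^h\left(1-(N-1)x\right)}.
\end{align}
Then $f_1=\cdots=f_h=0$. All the $f_w$ are nonnegative, because
\begin{align}
\frac1{(1+x)^h\left(1-(N-1)x\right)}=\exp\Big(\sum_{j\geq1}\frac{(N-1)^j+(-1)^jh}{j}\,x^j\Big)
\end{align}
and $h\leq N-1$. The sum $\sum_w\binom twf_w$ is the coefficient of $z^t$ in
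\begin{align}
\frac1{1-z}\,F\Big(\frac z{1-z}\Big)=\frac1{1-z}\Big(1+\frac{(N-1)z^{h+1}}{1-Nz}\Big),
\end{align}
which equals $N^{t-h}$ for $t\geq h$.

Choose a support $S\subseteq[U+h]$ with probability $N^{-U}f_{|S|}$, and fill it with independent uniform nonzero values. The case $t=U+h$ shows that these probabilities sum to one. The case $t=U+h-j$ shows that any $j\leq U$ coordinates all vanish with probability $N^{-j}$. Hence any $U$ coordinates are independent and uniform.
\end{Proof}

Let $L=N-1$, over any field. Denote the symbols of $W_k$ by $W_k[1],\dots,W_k[N-1]$, and put $W_k[0]=0$. The user draws $x$ uniformly from $\mathbb Z_N^{\UU}$. The query to database $n$ is a vector $y$ indexed by the $U+h_n$ elements of $[K]\setminus\HH_n$. It has $y_\theta=x_\theta+n$ and $y_k=x_k$ for $k\in\UU\setminus\{\theta\}$. Its other coordinates are drawn from their conditional distribution under $\pi_{h_n}$. The database returns $\sum_kW_k[y_k]$ if $y\neq0$, and nothing if $y=0$.

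By Lemma~\ref{lem5}, the query has distribution $\pi_{h_n}$, so privacy holds. After removing the cached terms, the user knows
\begin{align}
W_\theta[x_\theta+n]+\sum_{k\in\UU\setminus\{\theta\}}W_k[x_k],\qquad n\in[N].
\end{align}
Subtracting the value with $x_\theta+n=0$ from the others gives $W_\theta$. Since the weights $1,\dots,h_n$ do not occur, $y=0$ exactly when $y$ vanishes on $\UU$, which has probability $N^{-U}$. Thus $D/L=N(1-N^{-U})/(N-1)$, which is \eqref{capacity}. This completes the proof of Theorem~\ref{thm1}.

\section{Conclusion}

Hiding the side information in PIR costs nothing in capacity, but it can cost an exponential factor in message size. For zero-error linear capacity-achieving schemes, the optimal message size is $N-1$ when fewer than $N$ cached messages are hidden from each database. It is exponential in $K-M$ when at least $N$ are hidden from each, and it equals $N^{K-M-1}$ when at least $\eta(N)$ are hidden from each. For $M>2N$, no prefetching strategy avoids exponential growth. The scheme that attains $N^{K-M-1}$ also covers collusion and private linear computation.

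We have not found the exact message size for $N\geq3$ with $N\leq h_{\min}<\eta(N)$, or for unbalanced strategies with $h_{\min}<N\leq h_{\max}$. We also do not know whether nonlinear schemes can use fewer bits per message.

\end{document}
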